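\documentclass[11pt,leqno]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title{Prescribed-Time Boundary Stabilization of Unknown Multi-dimensional
Heat Equations by One First-Order Linear Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heat equation on a bounded connected $C^2$ domain, with a bounded
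reaction coefficient and a Lipschitz drift that do not depend on time. The flux
is controlled and the temperature is measured on the same part of the boundary,
which has non-empty interior. The rest of the boundary is held at zero. For each
$T>0$ we obtain one linear time-varying output feedback, with a single scalar
state, that drives every such system to zero at time $T$ while the control also
tends to zero. It depends only on $T$ and the space dimension. For systems
without drift the same is achieved by a pointwise law, in which all boundary
points run the same scalar equation and do not communicate. Smooth periodic
versions of both laws give each of these systems every sufficiently large decay
rate $\omega$, with overshoot $e^{C\sqrt\omega}$ from time zero. Pointwise laws
that are memoryless, or of finite order with constant coefficients, cannot
stabilize a large reaction term. The measurement is assumed exact, and the size
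of the gains is not estimated.
\end{abstract}

\section{Introduction}

A source term can move any finite number of eigenvalues of the heat equation
into the right half-plane. The usual remedy is to compute these modes and to
stabilize their finite-dimensional dynamics. Feng, Lang and Liu \cite{FLL}
combined this idea with actuator and sensor dynamics on the boundary of a general
domain, assuming that the unstable eigenvalues are simple. Meng and Feng
\cite{MF} removed that assumption. They obtained an exponentially stabilizing
state feedback and a state observer, which together give an output feedback. It
uses the unstable eigenfunctions, auxiliary elliptic problems and a copy of the
heat equation.

Later work reduced the controller and improved the decay. Finite-dimensional
observers were designed in \cite{LMP} for interior sensors in dimension at most
three, and in \cite{WF} for boundary sensors in any dimension. Semilinear systems
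on general domains are treated in \cite{LZHP}. Coron and Nguyen \cite{CN}
obtained finite-time boundary stabilization in one dimension. For interior control
and state feedback, Xiang \cite{X} obtained finite-time stabilization and the
bound $e^{C\sqrt\omega-\omega t}$ in any dimension. Xiang, Xiao and Zhang
\cite{XXZ} extended this bound to equations with drift. All these designs use the
domain and the linear part of the equation.

Unknown systems are usually handled by nonlinear adaptive laws. Examples are the
switching controllers of Logemann and M{\aa}rtensson \cite{LM} and the
identifier-based design of \cite{KKC} for one-dimensional equations with constant
parameters. Closer to our method are the linear periodic controllers of Luo and
Miller \cite{LuoM} and Miller \cite{DM}. These probe the system in order to
estimate the desired control, and they apply to a given compact set of
finite-dimensional systems. A decentralized counterpart is given in \cite{MD}. In
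this paper we show that the system of \cite{MF} can be stabilized, even in
prescribed time, by a linear controller of order one that uses no information on
the domain or the coefficients.

The system under study is
\begin{equation}\label{plant}
\begin{cases}
w_t=\Delta w+\beta(x)\cdot\nabla w+\mu(x)w, & x\in\Omega,\ t>0,\\
w=0, & x\in\Gamma_0,\ t>0,\\
\partial_\nu w=u, & x\in\Gamma_1,\ t>0,\\
y=w, & x\in\Gamma_1,\ t>0,
\end{cases}
\end{equation}
with control $u$, output $y$ and outward unit normal $\nu$. All functions are
real-valued.

\begin{assumption}\label{ass}
The set $\Omega\subset\R^n$, $n\ge2$, is bounded, open and connected, with $C^2$
boundary $\Gamma$. The set $\Gamma_1\subset\Gamma$ is measurable and has
non-empty interior in $\Gamma$, and $\Gamma_0=\Gamma\setminus\Gamma_1$. Moreover
$\beta\in W^{1,\infty}(\Omega)^n$ and $\mu\in L^\infty(\Omega)$.
\end{assumption}

We call such a quadruple $\Sigma=(\Omega,\Gamma_1,\beta,\mu)$ a \emph{plant}. The
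equation of \cite{MF} is the case where $\beta=0$ and $\mu$ is a positive
constant. We use two kinds of controller. The \emph{lumped} controller has one
real state:
\begin{equation}\label{L}\tag{L}
\dot v(t)=a(t)v(t)+\int_{\Gamma_1}b(x,t)y(x,t)\,dx,\qquad u(x,t)=c(x,t)v(t).
\end{equation}
Its gains $b,c$ are defined for all $x\in\R^n$, so it can be attached to any plant
in $\R^n$. The \emph{pointwise} controller is
\begin{equation}\label{P}\tag{P}
v_t(x,t)=a(t)v(x,t)+b(t)y(x,t),\qquad u(x,t)=c(t)v(x,t),\qquad x\in\Gamma_1 .
\end{equation}
It has one state at each boundary point, like the actuator dynamics of \cite{MF},
but it has no nonlocal term. In case \eqref{L} we fix $n$ and call every plant in
$\R^n$ \emph{admissible}. In case \eqref{P} the admissible plants are those with
$\beta=0$, in any dimension $n\ge2$.

Our main result, Theorem \ref{main}, gives in each case one choice of smooth gains
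on $[0,T)$ such that
\[
\|(w,v)(t)\|+\|u(t)\|_{L^2(\Gamma_1)}\le C_\Sigma\, e^{-(T-t)^{-3}}\|(w,v)(0)\|
\]
for every admissible plant $\Sigma$. The design needs no bound on the
coefficients, on the size of the domain, or on the number and multiplicities of
the unstable eigenvalues.

We now fix the functional setting. Put $H=L^2(\Omega)$, $U=L^2(\Gamma_1)$ and
$V=\{f\in H^1(\Omega): f|_{\Gamma_0}=0\}$, so that $V\subset H\subset V'$. Let
$B^*\in\cL(V,U)$ be the trace on $\Gamma_1$ and let $B\in\cL(U,V')$ be its
adjoint. Define $A$ by $\langle Af,g\rangle=-\mathfrak a(f,g)$, where
\[
\mathfrak a(f,g)=\int_\Omega\big(\nabla f\cdot\nabla g-(\beta\cdot\nabla f)g
-\mu fg\big)\,dx,\qquad f,g\in V .
\]
Then \eqref{plant} reads $\dot w=Aw+Bu$, $y=B^*w$. We write $S(t)=e^{tA}$.

For a positive integer $m$, let $\cP_m$ be the set of admissible plants for which
$\|\beta\|_\infty$, $\|\mu\|_\infty$, $|\Gamma_1|$ and $\|B^*\|_{\cL(V,U)}$ are
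all at most $m$. Each admissible plant lies in $\cP_m$ for all large $m$. On
$\cP_m$ the form $\mathfrak a$ is bounded and satisfies G{\aa}rding's inequality,
with constants that depend only on $m$. By the theory of such forms
\cite[Section 3.6]{Tan}, there is $C_m$ such that, for $t>0$,
\begin{equation}\label{smooth}
\|S(t)\|_{\cL(H)}+t\|AS(t)\|_{\cL(H)}+t^{1/2}\|S(t)\|_{\cL(H,V)}
+t^{1/2}\|S(t)\|_{\cL(V',H)}\le C_me^{C_mt}.
\end{equation}
The same bounds hold for the adjoint semigroup. The energy estimate gives
\begin{equation}\label{energy}
\sup_{0\le t\le\tau}\|w(t)\|_H+\|y\|_{L^2(0,\tau;U)}
\le C_m\big(\|w(0)\|_H+\|u\|_{L^2(0,\tau;U)}\big),\qquad 0<\tau\le1 .
\end{equation}

Section 2 shows how a first-order controller can evaluate a large class of state
feedbacks while hardly disturbing the plant. Section 3 builds the output feedback
and proves the stability theorems. Section 4 shows that \eqref{P} needs both
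memory and time dependence, and Section 5 contains concluding remarks. An
observability inequality is proved in the Appendix.

We write $\cL(X_1,X_2)$ for the bounded operators from $X_1$ to $X_2$ and $\Z_+$
for the positive integers. Subscripts of norms are dropped when the space is
clear.

\section{Preliminaries for output feedback design}

We first put the two controllers in a common form, with a state space $E$,
operators $J_i\in\cL(E,U)$ and weights $p_i>0$.

In case \eqref{P}, let $E=U$. There is a single index $i=1$, with $J_1=I$ and
$p_1=1$. In case \eqref{L}, let $E=\R$ and let $e_1,e_2,\dots$ list the nonzero
functions among
\begin{equation}\label{ei}
\frac{\gamma_n\cos(k\cdot x/j)}{j(1+|k|)^n},\qquad
\frac{\gamma_n\sin(k\cdot x/j)}{j(1+|k|)^n},\qquad j\in\Z_+,\ k\in\Z^n .
\end{equation}
Put $p_i=\|e_i\|_{L^\infty(\R^n)}^2$, choose $\gamma_n>0$ so that $\sum_ip_i=1$,
and set $J_iv=v\,e_i|_{\Gamma_1}$. In both cases
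\begin{equation}\label{Ji}
\sum_ip_i=1,\qquad \|J_i\|^2\le(1+|\Gamma_1|)\,p_i .
\end{equation}
With $B_i=BJ_i$, we consider the closed loop
\begin{equation}\label{loop}
\dot w=Aw+Bu,\qquad \dot v=a(t)v+\sum_ib_i(t)B_i^*w,\qquad u=\sum_ic_i(t)J_iv .
\end{equation}
In case \eqref{L} this means $b(x,t)=\sum_ib_i(t)e_i(x)$ and
$c(x,t)=\sum_ic_i(t)e_i(x)$. We write $X=(w,v)\in H\times E$ and
$X_0=(w_0,v_0)=X(0)$.

A \emph{block of length $\tau$} is a collection of gains
$a,b_i,c_i\in C_c^\infty(0,\tau)$, only finitely many of which are nonzero. Blocks
placed one after another give smooth gains. On a compact time interval that
contains finitely many blocks, \eqref{loop} is given by a bounded form on
$V\times E$ satisfying G{\aa}rding's inequality. By Lions' theorem
\cite[Chapter 3]{LiM}, it has a unique solution in
$C(H\times E)\cap L^2(V\times E)$, which depends boundedly on $X_0$.

For the rest of this section, fix $m$. Each operator is regarded as a family
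indexed by $\Sigma\in\cP_m$, and \emph{its norm is the supremum of the operator
norms over $\cP_m$}. Bounded families form a Banach space for this norm. Gains and
coefficients of linear combinations never depend on $\Sigma$. The symbol $o(1)$
denotes a quantity that tends to zero uniformly for $\Sigma\in\cP_m$ and
$\|X_0\|\le1$.

\begin{lemma}\label{runge}
The map $t\mapsto S(t)$ is real analytic from $(0,\infty)$ into the bounded
families in $\cL(V',V)$. For all $s,\tau>0$, the family $S(s)$ is a limit in this
space of finite sums $\sum_l\lambda_lS(t_l)$ with $0<t_l<\tau$. It is also a limit
of integrals $\int_0^\tau\chi(t)S(t)\,dt$ with $\chi\in C_c^\infty(0,\tau)$.
\end{lemma}

\begin{proof}
For $k\ge1$ we have $S^{(k)}(t)=S(t/3)\,[AS(t/(3k))]^k\,S(t/3)$. By
\eqref{smooth},
\[
\|S^{(k)}(t)\|_{\cL(V',V)}\le 3C_m^2\,t^{-1}(3C_mk/t)^k e^{C_mt}.
\]
Since $k^k\le e^kk!$, Taylor's formula gives analyticity. A continuous linear
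functional that vanishes on $S(t)$ for $0<t<\tau$ therefore vanishes on $S(s)$,
and the Hahn--Banach theorem gives the first approximation. For the second,
replace each point $t_l$ by a narrow bump of integral one.
\end{proof}

Let $\cW$ be the space of bounded families $R\in\cL(H,E)$ such that
$\|RS(t)-R\|\to0$ as $t\downarrow0$. It is closed.

\begin{definition}\label{def}
A block of length $\tau$ \emph{reads} $R\in\cW$ with accuracy $\eps$ if, for all
$\Sigma\in\cP_m$ and all $X_0$, the solution of \eqref{loop} satisfies
\[
\|u\|_{L^\infty(0,\tau;U)}+\|v(\tau)-v_0-Rw_0\|\le\eps\|X_0\| .
\]
We denote by $\cR$ the set of $R\in\cW$ for which such a block exists for all
$\tau\in(0,1]$ and $\eps>0$.
\end{definition}

By \eqref{energy}, during such a block $w(t)=S(t)w_0+o(1)$ as $\eps\to0$. A block
can be lengthened by zero gains without loss of accuracy.

\begin{lemma}\label{basic}
The set $\cR$ is a closed linear subspace of $\cW$. It contains $B_i^*S(s)$ for all
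$i$ and all $s>0$. If $R\in\cR$ and $s>0$, then $RS(s)\in\cR$.
\end{lemma}

\begin{proof}
Closedness follows from the definition, and the zero block reads $0$. The families
$B_i^*S(s)$ and $RS(s)$ lie in $\cW$ by Lemma \ref{runge}.

Let $\lambda\ne0$. The pair $(w,v)$ solves \eqref{loop} with gains
$(a,\lambda b_i,c_i/\lambda)$ exactly when $(w,v/\lambda)$ solves it with gains
$(a,b_i,c_i)$, and the control is the same. Hence $\lambda\cR\subset\cR$.

Next let $R_1,\dots,R_N\in\cR$ and $0\le t_1<\dots<t_N<\tau$. At each $t_l$ start a
block that reads $R_l$ with accuracy $\eta$. Take these blocks disjoint and
contained in $[0,\tau]$, and use zero gains elsewhere. By induction on $l$ and
\eqref{energy}, as $\eta\to0$,
\begin{equation}\label{concat}
\|u\|_{L^\infty(0,\tau;U)}=o(1),\qquad v(\tau)=v_0+\sum_lR_lS(t_l)w_0+o(1).
\end{equation}
Taking $N=2$, $t_1=0$ and $t_2$ small gives $R_1+R_2\in\cR$, because $R_2\in\cW$.
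Taking $R_l=\lambda_lR$, with $\lambda_l$ and $t_l$ from Lemma \ref{runge}, gives
$RS(s)\in\cR$.

Finally, if the only nonzero gain is $b_i=\chi$, then $u=0$ and
$v(\tau)=v_0+B_i^*\int_0^\tau\chi(t)S(t)w_0\,dt$. So $B_i^*S(s)\in\cR$ by Lemma
\ref{runge}.
\end{proof}

The next lemma makes the unknown plant carry out a multiplication. The idea of
obtaining polynomials in the Markov parameters by small probing signals comes from
\cite{LuoM,DM}. Here the probe and the free response, which has to be subtracted,
must share one state. We arrange this by a large excursion followed by its
reversal, a scaling familiar from Lie bracket arguments in geometric control; see,
for example, \cite{AS}.

\begin{lemma}\label{triple}
Let $Q=S(\sigma)B_j$, where $\sigma>0$. If $R,R'\in\cR$, then $RQR\in\cR$ and
\begin{equation}\label{circ}
R\circ R':=RQR'+R'QR\in\cR .
\end{equation}
\end{lemma}

\begin{proof}
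The second assertion follows from the first by polarization. Clearly $RQR\in\cW$.
Given $\tau$ and $\eps$, choose $0<h\le\tau/3$ with $\|RQR(S(2h)-I)\|\le\eps$. By
Lemma \ref{runge}, choose $\chi\in C_c^\infty(0,h)$ such that
\[
\widetilde Q=\int_0^h\chi(t)S(h-t)B_j\,dt
\quad\text{satisfies}\quad \|R(\widetilde Q-Q)RS(2h)\|\le\eps .
\]
For $L\ge1$ we use three successive blocks of length $h$. The first reads
$LRS(2h)$ with accuracy $\eta$. In the second, the only nonzero gain is
$c_j=-L^{-2}\chi$. The third reads $-LR$ with accuracy $\eta$. The first and third
blocks exist by Lemma \ref{basic}. For fixed $L$, as $\eta\to0$,
\begin{align*}
v(2h)=v(h)&=v_0+LRS(2h)w_0+o(1),\\
w(2h)&=S(2h)w_0-L^{-2}\widetilde Qv(h)+o(1),\\
v(3h)&=v(h)-LRw(2h)+o(1)\\
&=v_0+R\widetilde QRS(2h)w_0+L^{-1}R\widetilde Qv_0+o(1).
\end{align*}
The control is $o(1)$ in the first and third blocks. In the second its norm is at
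most
\[
L^{-1}\|\chi\|_\infty\|J_j\|\big(1+\|RS(2h)\|\big)\|X_0\|+o(1).
\]
Choose first $L$ large and then $\eta$ small. The combined block reads $RQR$ with
accuracy $3\eps$.
\end{proof}

Let $\cG$ be the closed real algebra of families in $\cL(E)$ generated by the
identity and by
\[
G_{ij}(t)=B_i^*S(t)B_j,\qquad t>0 .
\]
Each generator is self-adjoint. Indeed, in case \eqref{L} it is a real number, and
in case \eqref{P} we have $i=j=1$ and $\beta=0$. Hence $\cG$ is closed under taking
adjoints. We now pass from the symmetric products \eqref{circ} to all products.

\begin{lemma}\label{module}
For all $G\in\cG$, all $i$ and all $s>0$, we have $GB_i^*S(s)\in\cR$.
\end{lemma}

\begin{proof}
By Lemma \ref{basic}, we may assume that $G$ is a product of generators.

\emph{Case \eqref{L}.} It suffices to show that $\theta R\in\cR$ whenever
$R\in\cR$ and $\theta=G_{ij}(t)$. Put $R_0=B_i^*S(t/2)$ and $Q=S(t/2)B_j$, and use
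this $Q$ in \eqref{circ}. For each plant, $\theta=R_0Q$ and $\xi:=RQ$ are real
numbers. Since $R_0\circ(\theta^kR_0)=2\theta^{k+1}R_0$, we have
$\theta^kR_0\in\cR$ for all $k\ge0$. Therefore $\cR$ contains
\[
F_k:=R\circ(\theta^kR_0)=\xi\theta^kR_0+\theta^{k+1}R
\quad\text{and}\quad
F_k\circ R_0=3\xi\theta^{k+1}R_0+\theta^{k+2}R .
\]
It thus contains $3F_{k+1}-F_k\circ R_0=2\theta^{k+2}R$ for all $k\ge0$. Choose
$\Lambda>\sup_{\cP_m}|\theta|$. The polynomials $x-x(1-x^2/\Lambda^2)^k$ are
divisible by $x^2$ and converge to $x$ uniformly on $[-\Lambda,\Lambda]$. Since
$\cR$ is closed, $\theta R\in\cR$.

\emph{Case \eqref{P}.} Write $G(t)=B^*S(t)B$ and, for positive $t_0,\dots,t_k$,
\[
[t_0,\dots,t_k]=G(t_0)\cdots G(t_{k-1})B^*S(t_k).
\]
This family depends continuously on $(t_0,\dots,t_k)$. We show by induction on $k$
that it lies in $\cR$. The case $k=0$ is in Lemma \ref{basic}. Let $k\ge1$, and let
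$\equiv$ denote equality modulo $\cR$. For $0<\sigma<t_{k-1}$, apply \eqref{circ}
with $R=[t_0,\dots,t_{k-2},t_{k-1}-\sigma]$, $R'=[t_k]$ and $Q=S(\sigma)B$. This
gives
\begin{equation}\label{rot1}
[t_0,\dots,t_k]\equiv-[t_k+\sigma,t_0,\dots,t_{k-2},t_{k-1}-\sigma].
\end{equation}
Letting $\sigma\to0$, we obtain
\begin{equation}\label{rot2}
[t_0,\dots,t_k]\equiv-[t_k,t_0,\dots,t_{k-1}].
\end{equation}
Together, \eqref{rot1} and \eqref{rot2} yield
\[
[t_0,\dots,t_k]\equiv[t_0,\dots,t_{k-2},t_{k-1}-\sigma,t_k+\sigma].
\]
So the class modulo $\cR$ does not change when time is transferred, in either
direction, between the last two entries. By \eqref{rot2}, the same holds for any
two adjacent entries. The class is therefore locally constant, and hence constant,
on the convex set of positive tuples with a given sum. In particular the two
brackets in \eqref{rot2} are congruent. Thus $2[t_0,\dots,t_k]\equiv0$.
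\end{proof}

\section{Output feedback}

We begin with one block that reduces the state by a given factor. It implements a
sampled linear-quadratic feedback whose terminal penalty involves only predicted
outputs. For this reason the feedback can be expressed through $\cG$. In this
section, $C$ denotes constants that depend on the plant only. In particular they do
not depend on $m$, since \eqref{smooth} and \eqref{energy} may be used with the
least index whose class contains the plant.

\begin{lemma}\label{stage}
For all $m\in\Z_+$ and $\tau,\delta\in(0,1]$ there is a block
$\mathcal B(m,\tau,\delta)$ of length $\tau$, and for each admissible plant
$\Sigma$ there is $K>0$ independent of $m,\tau,\delta$, such that the following
holds. If $\Sigma\in\cP_m$, every solution of \eqref{loop} under this block
satisfies
\begin{gather}
\|X(\tau)\|\le\delta e^{K/\tau}\|X_0\|,\label{st1}\\
\sup_{0\le t\le\tau}\|X(t)\|+\|u\|_{L^2(0,\tau;U)}
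+\delta\|u\|_{L^\infty(0,\tau;U)}\le e^{K/\tau}\|X_0\|.\label{st2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: sampling.} Put $\ell=\tau/2$. Let $d\in\Z_+$, with $d=1$ in case
\eqref{P}. Divide $[0,\ell/2]$ into cells of equal length $h$. In each cell place
consecutive slots of lengths $p_1h,\dots,p_dh$, which is possible by \eqref{Ji}.
Number all the slots in increasing order by $k=1,\dots,N$, and let
$i_k\in\{1,\dots,d\}$ be the position of slot $k$ in its cell. Cut each slot into
three equal parts, and let $t_k$ be the left end of the middle part of slot $k$.
Choose a smooth $\chi_k$, compactly supported in the interior of the last part, with
\begin{equation}\label{chi}
0\le\chi_k\le\frac{4}{p_{i_k}\sqrt h},\qquad \int\chi_k\,dt=\sqrt h .
\end{equation}
Define
\[
Q_k=\int\chi_k(t)S(\ell-t)B_{i_k}\,dt,\qquad O_k=\sqrt h\,B_{i_k}^*S(\ell-t_k),
\qquad O=(O_1,\dots,O_N)^\top\in\cL(H,E^N).
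\]
Since $\sum_khp_{i_k}\le\ell/2$, \eqref{smooth} and \eqref{Ji} give, for each plant,
\begin{equation}\label{QO}
\|Q_k\|+\|O_k\|\le C(hp_{i_k}/\tau)^{1/2},\qquad \|O\|\le C .
\end{equation}

We choose $d$ and $h$, depending only on $m,\tau,\delta$, so that for all
$\Sigma\in\cP_m$ and $f\in H$,
\begin{align*}
\int_{\ell/2}^\ell\sum_i\|B_i^*S(t)f\|^2dt&\le\|Of\|^2+\delta^2\|f\|^2,\\
\int_{\ell/2}^\ell\sum_i\|B_i^*S(t)^*f\|^2dt&\le\sum_k\|Q_k^*f\|^2+\delta^2\|f\|^2 .
\end{align*}
To see that this is possible, note that the indices $i>d$ contribute at most
$C_m'\|f\|^2\sum_{i>d}p_i$ to the left-hand sides, where $C_m'$ depends only on $m$.
Fix $d$ so that this is at most $\delta^2\|f\|^2/2$. For $i\le d$, the families
$B_i^*S(t)$ and $S(t)B_i$ are uniformly continuous on $[\ell/2,\ell]$ by Lemma
\ref{runge}. Hence, as $h\to0$, the Riemann sums $\|Of\|^2$ and
$\sum_k\|Q_k^*f\|^2$ converge to the contributions of the indices $i\le d$,
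uniformly for $\Sigma\in\cP_m$ and $\|f\|\le1$.

Let $D$ be the constant of Lemma \ref{obs} in the Appendix, and put
$\kappa=e^{D/\tau}$. That lemma, used at time $\ell$, now gives
\begin{align}
\|S(\ell)f\|^2&\le\kappa^2\big(\|Of\|^2+\delta^2\|f\|^2\big),\label{o1}\\
\|S(\ell)^*f\|^2&\le\kappa^2\Big(\sum_k\|Q_k^*f\|^2+\delta^2\|f\|^2\Big).\label{o2}
\end{align}
The number $\kappa$ depends on the plant, but it is not used in the design.

\emph{Step 2: an auxiliary state feedback.} Put
\[
q_k=OQ_k\in\cL(E,E^N),\qquad W_k=\delta^2I+\sum_{j=k}^Nq_jq_j^*,\qquad
R_k=-q_k^*W_k^{-1}OS(\ell-t_k),
\]
and set $W_{N+1}=\delta^2I$, $t_{N+1}=\ell$. Let $w^\circ$ be the solution of
\eqref{plant} on $[0,\tau]$ with initial state $w_0$ and control
\[
u^\circ(t)=\sum_k\chi_k(t)J_{i_k}\xi_k,\qquad \xi_k=R_kw^\circ(t_k).
\]
The vectors $z_k=OS(\ell-t_k)w^\circ(t_k)$ satisfy
\[
z_{k+1}=z_k+q_k\xi_k=(W_k-q_kq_k^*)W_k^{-1}z_k=W_{k+1}W_k^{-1}z_k .
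\]
Thus $\zeta=W_k^{-1}z_k$ does not depend on $k$, and
\[
W_1\zeta=OS(\ell)w_0,\qquad \xi_k=-Q_k^*O^*\zeta,\qquad
Ow^\circ(\ell)=\delta^2\zeta .
\]
Let $M^2=\langle W_1\zeta,\zeta\rangle=\delta^2\|\zeta\|^2+\sum_k\|\xi_k\|^2$. By
\eqref{o2} and \eqref{QO},
\[
M^2=\langle w_0,S(\ell)^*O^*\zeta\rangle
\le\kappa\|w_0\|\Big(\sum_k\|\xi_k\|^2+\delta^2\|O^*\zeta\|^2\Big)^{1/2}
\le C\kappa\|w_0\|M .
\]
So $M\le C\kappa\|w_0\|$. The $\chi_k$ have disjoint supports, and
$\int\chi_k^2\le4/p_{i_k}$ by \eqref{chi}. Hence \eqref{Ji} gives
$\|u^\circ\|_{L^2}\le CM$, while \eqref{Ji}, \eqref{chi} and \eqref{QO} give
$\|u^\circ\|_{L^\infty}\le C\tau^{-1/2}\|\zeta\|$. With \eqref{energy} and
$\delta\|\zeta\|\le M$, we get
\begin{equation}\label{id1}
\sup_{[0,\tau]}\|w^\circ\|+\|u^\circ\|_{L^2}
+\tau^{1/2}\delta\|u^\circ\|_{L^\infty}\le C\kappa\|w_0\| .
\end{equation}
Also $\|Ow^\circ(\ell)\|\le\delta M$ and $w^\circ(\tau)=S(\ell)w^\circ(\ell)$. By
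\eqref{o1} and \eqref{id1},
\begin{equation}\label{id2}
\|w^\circ(\tau)\|\le C\kappa^2\delta\|w_0\| .
\end{equation}

\emph{Step 3: realization by the controller.} We again regard operators as
families over $\cP_m$. The entries of $q_k$ are
\[
O_lQ_k=\sqrt h\int\chi_k(t)\,G_{i_li_k}(2\ell-t_l-t)\,dt\in\cG .
\]
As $\cG$ is closed under adjoints, the entries of $q_k^*$ and $W_k$ lie in $\cG$.
There is $\Lambda$ such that $\delta^2I\le W_k\le\Lambda I$ for all
$\Sigma\in\cP_m$. Hence the series
\[
W_k^{-1}=\Lambda^{-1}\sum_{j\ge0}(I-W_k/\Lambda)^j
\]
converges uniformly on $\cP_m$, and the entries of $W_k^{-1}$ lie in $\cG$ too. The
entries of $OS(\ell-t_k)$ are $\sqrt h\,B_{i_l}^*S(2\ell-t_l-t_k)$. By Lemma
\ref{module}, $R_k\in\cR$.

For $0<\eps<1$, choose the gains in slot $k$ as follows.
\begin{itemize}
\item In the first part only $a$ is nonzero, and $\int a\,dt=\log\eps$. This
multiplies $v$ by $\eps$.
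\item In the middle part use a block that reads $R_k$ with accuracy $\eps$.
\item In the last part only $c_{i_k}=\chi_k$ is nonzero. There $v$ is constant and
$u=\chi_kJ_{i_k}v$.
\end{itemize}
On $(\ell,\tau)$ multiply $v$ by $\eps$ once more, and use zero gains elsewhere. Let
$\eps\to0$. By induction on $k$ and \eqref{energy}, we have
$w(t_k)=w^\circ(t_k)+o(1)$ and $v(t_k)=o(1)$, and $v=\xi_k+o(1)$ on the last part of
slot $k$. The number of slots is fixed. So we can choose $\eps$, depending only on
$m,\tau,\delta$, such that
\[
\|u-u^\circ\|_{L^\infty(0,\tau;U)}+\|v(\tau)\|\le\delta\|X_0\|
\qquad\text{for all }\Sigma\in\cP_m .
\]
Then $\sup\|w-w^\circ\|\le C\delta\|X_0\|$ by \eqref{energy}. In view of
\eqref{id1} and \eqref{id2}, for a suitable $K$ this proves \eqref{st1}, and also
\eqref{st2} except for the bound on $v$ inside $(0,\tau)$.

\emph{Step 4: the size of $v$.} The gains are now fixed, and $u$ is bounded
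uniformly for $\Sigma\in\cP_m$ and $\|X_0\|\le1$. By \eqref{energy} and the equation
for $v$, there is $L\ge1$ such that $\sup\|v\|\le L\|X_0\|$ on $\cP_m$. Choose a
smooth $\varrho:[0,\tau]\to(0,1]$ that equals $1$ near $0$ and $\tau$, and equals
$1/L$ on an interval containing the supports of all the gains. Replace the gains by
\[
a+\varrho'/\varrho,\qquad \varrho\, b_i,\qquad c_i/\varrho .
\]
This is again a block. It replaces $v$ by $\varrho v$ and leaves $w$, $u$, $v(0)$
and $v(\tau)$ unchanged. Outside the chosen interval, $v$ equals $v(0)$ or
$v(\tau)$. Hence $\|\varrho v\|\le\|X_0\|$ on $[0,\tau]$, and the proof is complete.
\end{proof}

\begin{theorem}\label{main}
Let $0<T\le\infty$. Put $r(t)=(T-t)^{-1}$ if $T<\infty$, and $r(t)=t$ if
$T=\infty$.
\begin{enumerate}
\item[\rm(i)] For each $n\ge2$ there are $a\in C^\infty([0,T))$ and
$b,c\in C^\infty(\R^n\times[0,T))$, depending only on $n$ and $T$, with the
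following property. For every plant in $\R^n$ that satisfies Assumption \ref{ass}
there is $C>0$ such that, for every $X_0\in L^2(\Omega)\times\R$, the system
\eqref{plant}, \eqref{L} has a unique solution on $[0,T)$, and
\begin{equation}\label{decay}
\|X(t)\|+\|u(t)\|_{L^2(\Gamma_1)}\le Ce^{-r(t)^3}\|X_0\|,\qquad 0\le t<T .
\end{equation}
\item[\rm(ii)] There are $a,b,c\in C^\infty([0,T))$, depending only on $T$, such
that the same conclusion holds for \eqref{plant}, \eqref{P}, with
$X_0\in L^2(\Omega)\times L^2(\Gamma_1)$, for every plant that satisfies Assumption
\ref{ass} and has $\beta=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use stronger and stronger feedbacks on successive intervals, as in \cite{CN,X}.
Fix an integer $j_0>r(0)$. For $j\ge j_0$ define $T_j$ by $r(T_j)=j$, and put
$\tau_j=T_{j+1}-T_j$. Then $T_j\to T$ and $1\le1/\tau_j\le2j^2$. Use zero gains on
$[0,T_{j_0}]$ and the block $\mathcal B(j,\tau_j,e^{-j^3})$ on $[T_j,T_{j+1}]$.
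These gains are smooth and do not depend on the plant. The closed loop is well posed
on each compact subinterval of $[0,T)$.

Fix an admissible plant $\Sigma$, and choose $j_1\ge j_0$ with
$\Sigma\in\cP_{j_1}$. On $[0,T_{j_1}]$, \eqref{decay} follows from well-posedness.
For $j\ge j_1$, \eqref{st1} gives
$\|X(T_{j+1})\|\le e^{-j^3+2Kj^2}\|X(T_j)\|$, and therefore
$\|X(T_j)\|\le Ce^{-j^4/5}\|X_0\|$. For $t\in[T_j,T_{j+1}]$, \eqref{st2} now yields
\[
\|X(t)\|+\|u(t)\|\le Ce^{j^3+2Kj^2-j^4/5}\|X_0\|\le C'e^{-(j+1)^3}\|X_0\|,
\]
with $C'$ independent of $j$. Since $r(t)\le j+1$, this proves \eqref{decay}.
\end{proof}

For exponential stabilization, bounded periodic gains are enough.

\begin{theorem}\label{periodic}
In each of the cases \eqref{L} and \eqref{P}, and for each $\omega\ge1$, there are
smooth bounded gains of period $\omega^{-1/2}$ in $t$, independent of the plant,
with the following property. For every admissible plant there are $C>0$ and
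$\omega_0\ge1$ such that, for all $\omega\ge\omega_0$, the closed loop satisfies
\[
\|X(t)\|+\|u\|_{L^2(t,\infty;U)}\le e^{C\sqrt\omega-\omega t}\|X(0)\|,
\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
Put $\tau=\omega^{-1/2}$ and repeat the block
$\mathcal B(\lceil\omega\rceil,\tau,e^{-\omega})$ periodically. Given $\Sigma$,
choose an integer $\omega_0\ge(K+1)^2$ with $\Sigma\in\cP_{\omega_0}$. For
$\omega\ge\omega_0$ we have $e^{-\omega+K\sqrt\omega}\le e^{-\sqrt\omega}$. So
\eqref{st1} gives $\|X(k\tau)\|\le e^{-k\sqrt\omega}\|X(0)\|$ for all $k\ge0$. If
$k\tau\le t\le(k+1)\tau$, then by \eqref{st2},
\[
\|X(t)\|+\|u\|_{L^2(t,\infty;U)}
\le e^{K\sqrt\omega}\sum_{j\ge k}e^{-j\sqrt\omega}\|X(0)\|
\le2e^{(K+1)\sqrt\omega-\omega t}\|X(0)\| .
\]
We may take $C=K+2$.
\end{proof}

\begin{remark}
Theorems \ref{main} and \ref{periodic} improve the stabilization theorem of
\cite{MF} in three respects. The controller uses only the boundary output and has
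order one, with no observer. It does not depend on $\Omega$, $\Gamma_1$ or $\mu$,
and in case \eqref{L} it tolerates an unknown drift. Finally, exponential decay is
replaced by convergence in prescribed time, or by decay at any sufficiently large
rate. The state bound in Theorem \ref{periodic} has the form obtained in
\cite{X,XXZ} by interior state feedback for a known equation. On the other hand,
the feedback of \cite{MF} is time invariant and explicit in terms of the
eigenfunctions, whereas our gains vary in time and come from an approximation
argument.
\end{remark}

\section{Limitations of pointwise feedback}

We show that neither the state nor the time dependence can be removed from
\eqref{P}, even when the plant is known. Let $\lambda_D$ be the first eigenvalue of
$-\Delta$ with the Dirichlet condition on all of $\Gamma$. Let $\psi\ge0$ be its
eigenfunction with $\|\psi\|_H=1$.

\begin{proposition}\label{sharp}
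Suppose that Assumption \ref{ass} holds, that $\beta=0$ and that $\mu$ is constant.
Put $s_0=\mu-\lambda_D$.
\begin{enumerate}
\item[\rm(i)] Let $u=k(x,t)y$, where $k\in L^\infty(\Gamma_1\times(0,T'))$ for all
$T'<T$. Then the solution with $w_0=\psi$ satisfies $\|w(t)\|\ge e^{s_0t}$ on
$[0,T)$.
\item[\rm(ii)] Let $v_t=Fv+gy$ and $u=h^\top v+ky$ on $\Gamma_1$, with constant
$F\in\R^{d\times d}$, $g,h\in\R^d$ and $k\in\R$. Then the closed-loop semigroup on
$H\times U^d$ has norm at least $e^{s_0t}$ at each time $t\ge0$.
\end{enumerate}
In particular, neither law is exponentially stabilizing if $\mu\ge\lambda_D$.
\end{proposition}

\begin{proof}
(i) Test the equation with the negative part of $w$. The trace inequality
\eqref{trace} and Gronwall's lemma give $w\ge0$. Since
$\psi\in H^2(\Omega)\cap H^1_0(\Omega)$ and $\partial_\nu\psi\le0$,
\[
\frac{d}{dt}\langle w,\psi\rangle
=s_0\langle w,\psi\rangle-\int_\Gamma w\,\partial_\nu\psi\,dx
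\ge s_0\langle w,\psi\rangle .
\]
Hence $\|w(t)\|\ge\langle w(t),\psi\rangle\ge e^{s_0t}$.

(ii) Suppose first that $F$ has no eigenvalue in $[s_0,\infty)$. On this half-line
the function $k_1(s)=k+h^\top(s-F)^{-1}g$ is continuous and bounded. So is
\[
\Lambda(s)=\max_{f\in V,\ \|f\|_H=1}
\big(\mu-\|\nabla f\|^2+k_1(s)\|B^*f\|^2\big),
\]
because it is a finite convex function of $k_1(s)$. Taking $f=\psi$ shows that
$\Lambda(s_0)\ge s_0$. Hence $\Lambda(s)=s$ for some $s\ge s_0$. If $f$ is a
maximizer for this $s$, then $e^{st}\big(f,(s-F)^{-1}gB^*f\big)$ solves the closed
loop, and the claim follows.

Suppose now that $Fe=se$, with $s\ge s_0$ and a unit vector $e\in\R^d$. Since
$n\ge2$, there is an orthonormal sequence $(\xi_j)$ in $U$. The pair
$(0,e^{st}e\,\xi_j)$ solves the closed loop up to the forcing term
$-e^{st}(h^\top e)B\xi_j$ in the equation for $w$. The trace operator is compact,
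so $B\xi_j\to0$ in $V'$. By the energy estimate, the solution that starts from the
unit vector $(0,e\,\xi_j)$ has, at time $t$, a norm that tends to $e^{st}$ as
$j\to\infty$.
\end{proof}

\section{Conclusions}

Under Assumption \ref{ass}, one linear controller with a single scalar state brings
every system \eqref{plant} of a given dimension to rest at a prescribed time. For
systems without drift a pointwise law of order one does the same, and this order is
the least possible among linear pointwise laws with locally bounded gains. In both
designs the plant's own response to small probes takes the place of the
eigenfunctions and the observer.

The constants in the estimates depend on the plant. We have not estimated the gains,
which we expect to be very large, and we make no claim about noisy measurements.
Quantitative bounds on the gains, and a version of \eqref{P} for unknown drift,
remain open.

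\section{Appendix}

We prove the observability inequality used in Lemma \ref{stage}. We use the trace
inequality
\begin{equation}\label{trace}
\|f\|_{L^2(\Gamma)}^2\le C\|f\|_{L^2(\Omega)}\|f\|_{H^1(\Omega)}
\end{equation}
and the following known result. It is the dual form of the observability inequality
in \cite[Section 2]{DFGZ}, which builds on the Carleman method of \cite{FI}.

\smallskip
\emph{Let $\widetilde\Omega$ be a bounded connected $C^2$ domain, let
$\mathcal O\subset\widetilde\Omega$ be open and non-empty, and let
$\tilde\beta,\tilde\mu$ be bounded. There is $C$ such that, for $0<\theta\le1$ and
$z_0\in L^2(\widetilde\Omega)$, some $g$ with
$\|g\|_{L^2(\mathcal O\times(0,\theta))}\le e^{C/\theta}\|z_0\|$ steers the solution
of}
\begin{equation}\label{ext}
z_t=\Delta z+\tilde\beta\cdot\nabla z+\tilde\mu z+1_{\mathcal O}\,g,\qquad
z|_{\partial\widetilde\Omega}=0,\qquad z(0)=z_0
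\end{equation}
\emph{to $z(\theta)=0$.}

\begin{lemma}\label{obs}
For each admissible plant there is $D>0$ such that, for $P(t)=S(t)$ and for
$P(t)=S(t)^*$,
\[
\|P(\tau)f\|^2\le e^{D/\tau}\int_{\tau/2}^\tau\sum_i\|B_i^*P(t)f\|^2dt,
\qquad f\in H,\ 0<\tau\le1 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: observation of the whole trace.} Push a small piece of $\Gamma$,
compactly contained in the interior of $\Gamma_1$, outward. This gives a bounded
connected $C^2$ domain $\widetilde\Omega\supset\Omega$ that coincides with $\Omega$
near $\Gamma_0$, and a ball
$\mathcal O\subset\widetilde\Omega\setminus\overline\Omega$. On $\Omega$ put
\[
(\tilde\beta,\tilde\mu)=(\beta,\mu)\ \text{ if }P=S^*,\qquad
(\tilde\beta,\tilde\mu)=(-\beta,\ \mu-\operatorname{div}\beta)\ \text{ if }P=S .
\]
Extend these coefficients, and a given $z_0\in H$, by zero. Let $\theta=\tau/3$.
Solve \eqref{ext} with $g=0$ on $(0,\theta)$, and then use the control quoted above
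to reach $z(2\theta)=0$. Parabolic regularity for the Dirichlet problem gives
\[
t^{1/2}\|z(t)\|_{H^1}+t\|z(t)\|_{H^2}\le C\|z_0\|\quad(0<t\le\theta),\qquad
\|z\|_{L^2(\theta,2\theta;H^2)}\le e^{C/\tau}\|z_0\| .
\]
On $\Gamma_1$ put $\phi=\partial_\nu z$ if $P=S^*$, and
$\phi=\partial_\nu z-(\beta\cdot\nu)z$ if $P=S$. By \eqref{trace},
$\|\phi(t)\|_U\le Ct^{-3/4}\|z_0\|$ on $(0,\theta]$. Hence
$\|\phi\|_{L^1(0,2\theta;U)}\le e^{C/\tau}\|z_0\|$.

For almost every $t$, the restriction of $z(t)$ to $\Omega$ lies in
$V\cap H^2(\Omega)$. Green's formula gives
\[
\frac d{dt}\langle z(t),P(\tau-t)f\rangle_H
=\langle\phi(t),B^*P(\tau-t)f\rangle_U .
\]
Integrating over $(0,2\theta)$ and taking $z_0=P(\tau)f$, we obtain
\begin{equation}\label{A1}
\|P(\tau)f\|\le e^{C/\tau}\max_{\tau/3\le t\le\tau}\|B^*P(t)f\| .
\end{equation}

\emph{Step 2: interpolation.} For $f\in V$ put $|f|_*^2=\sum_i\|B_i^*f\|^2$. This
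defines a seminorm, and $|f|_*\le C\|f\|_V$ by \eqref{Ji}. We claim that
\begin{equation}\label{A2}
\|B^*f\|^2\le C\rho^{-1}\|f\|_V^2+C\rho^{2n+1}|f|_*^2,\qquad \rho\ge1 .
\end{equation}
In case \eqref{P} this is trivial. In case \eqref{L}, fix $j$ with
$\overline\Omega\subset(-j,j)^n$. Extend $f$ to a function $F$ that is
$2\pi j$-periodic in each variable and has $H^1$ norm at most $C\|f\|_V$ on a period
cell. Write $F=F_1+F_2$, where $F_1$ consists of the Fourier modes
$\cos(k\cdot x/j)$ and $\sin(k\cdot x/j)$ with $|k|\le\rho$. By \eqref{ei},
$F_1=\sum_i\lambda_ie_i$ with $(\sum_i\lambda_i^2)^{1/2}\le C\rho^n\|f\|_V$. By
\eqref{trace}, $\|F_2\|_{L^2(\Gamma)}\le C\rho^{-1/2}\|f\|_V$. Therefore
\[
\|B^*f\|^2=\int_{\Gamma_1}f(F_1+F_2)\,dx
\le C\rho^n\|f\|_V|f|_*+C\rho^{-1/2}\|f\|_V\|B^*f\|,
\]
and \eqref{A2} follows from Young's inequality.

Now let $f\in H$ and $Y(t)=|P(t)f|_*$. By \eqref{smooth}, on $[\tau/3,\tau]$ we have
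$\|P(t)f\|_V\le C\tau^{-1/2}\|f\|$, and $Y$ is Lipschitz there with constant
$C\tau^{-3/2}\|f\|$. Averaging over a subinterval of length $h\le\tau/2$ gives
\[
\max_{[\tau/3,\tau]}Y^2\le\frac2h\int_0^\tau Y^2dt+Ch^2\tau^{-3}\|f\|^2 .
\]
Take $h=\tau\rho^{-n-1}/2$ and combine this with \eqref{A1} and \eqref{A2}. With
$s=3n+2$, we find $D_1>0$ such that
\begin{equation}\label{A3}
\|P(\tau)f\|^2\le e^{D_1/\tau}\Big(\rho^{-1}\|f\|^2+\rho^{s}\int_0^\tau Y^2dt\Big),
\qquad \rho\ge1,\ 0<\tau\le1 .
\end{equation}

\emph{Step 3: removal of the remainder.} We use the telescoping argument of
L.~Miller \cite{LMil}. Put $\Phi(\tau)=e^{-(2s+1)D_1/\tau}$ and
$q=(2s+1)/(2s+2)$. For $\rho=e^{2D_1/\tau}$, inequality \eqref{A3} becomes
\[
\Phi(\tau)\|P(\tau)f\|^2-\Phi(q\tau)\|f\|^2\le\int_0^\tau Y^2dt .
\]
Let $\sigma_k=\tau(1+q^k)/2$ and $\ell_k=\sigma_k-\sigma_{k+1}$ for $k\ge0$, so that
$\ell_{k+1}=q\ell_k$. Apply the last inequality to $P(\sigma_{k+1})f$, with $\ell_k$
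in place of $\tau$:
\[
\Phi(\ell_k)\|P(\sigma_k)f\|^2-\Phi(\ell_{k+1})\|P(\sigma_{k+1})f\|^2
\le\int_{\sigma_{k+1}}^{\sigma_k}Y^2dt .
\]
Since $\Phi(\ell_k)\to0$, summation over $k$ gives
$\Phi\big((1-q)\tau/2\big)\|P(\tau)f\|^2\le\int_{\tau/2}^\tau Y^2dt$. This is the
assertion, with $D=2(2s+1)D_1/(1-q)$.
\end{proof}

\end{document}
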